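# Incomplete Networks of Cardinal Directions between Connected Regions: A Dichotomy for Sets of Basic Relations Containing N, S, E and W

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinal direction calculus (CDC) has 218 basic relations between connected plane regions. Liu and Li proved that consistency checking of basic CDC networks is NP-complete once constraints may be left unspecified. This paper asks which basic relations cause the hardness, and answers the question for every set of basic relations that contains the four compass directions $N,S,E,W$. If the set lies in one of eighteen explicit classes, then possibly incomplete networks over it can be decided in cubic time. Otherwise the problem is NP-complete. One class consists of the 36 familiar rectangular relations, and the largest classes have 62 relations. All hard cases follow from one reduction from 3-SAT, which applies whenever two constraints on a region couple the two coordinate axes.

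## 1. Introduction

A region may lie in several directions from another at once. The cardinal direction calculus (CDC) of Goyal and Egenhofer [2], formalized by Skiadopoulos and Koubarakis [7], records this by listing which of the nine tiles determined by a reference region are entered by a primary region. Connected regions give rise to a set $\mathcal B_{dir}$ of 218 basic relations.

Liu, Zhang, Li and Ying [5] decided the consistency of *complete* basic networks in cubic time. Liu and Li [4] then showed that the problem is NP-complete for *possibly incomplete* ones. Write $\mathbf{RSAT}(\mathcal S)$ for the consistency problem over a set $\mathcal S$ of relations, and $*$ for the universal relation. The two results say that $\mathbf{RSAT}(\mathcal B_{dir})$ is tractable and $\mathbf{RSAT}(\mathcal B_{dir}\cup\{*\})$ is NP-complete.

An application can seldom insist on complete information, but it can often limit its vocabulary. This suggests a question that does not appear to have been considered: *for which sets $\mathcal S$ of basic relations is $\mathbf{RSAT}(\mathcal S\cup\{*\})$ tractable?* The question is trivial for the Interval Algebra, where every such set is tractable [3]. It arises for the CDC because of the result in [4].

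We answer it for all $2^{214}$ sets that contain $N,S,E,W$. The problem is solvable in cubic time if $\mathcal S$ is contained in one of the eighteen classes of Table 2, and is NP-complete otherwise (Theorem 2). In particular, any one of 108 basic relations already gives an NP-complete problem together with $N,S,E,W$.

The closest earlier tractability result is due to Navarrete et al. [6], who studied the 36 relations that can hold between rectangles and found a tractable subalgebra containing them. Our class $\mathcal R$ consists of these 36 relations, and its tractability is essentially their result. To our knowledge the other seventeen classes are new.

The hardness proof develops an idea from [4]. The upper left corner relation defined there ties a comparison of $x$-coordinates to a comparison of $y$-coordinates. We show that every tie of this kind between two constraints yields NP-hardness, and then determine when no tie exists. The separation of the two axes is also central to the classification by Bodirsky et al. [1] of constraint languages over products of $(\mathbb Q;<)$. That work covers the Rectangle Algebra and the point-based calculus that is also called CDC, but does not treat connected regions. We prove the hardness criterion we need directly.

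Section 2 introduces shapes and patterns, and Section 3 proves the hardness criterion. Section 4 presents the eighteen classes and their algorithm. Section 5 shows that the criterion applies to all remaining sets, and Section 6 concludes.

## 2. Cardinal Direction Calculus: Shapes and Patterns

A *region* is a bounded nonempty regular closed subset $a$ of the plane whose interior $a^\circ$ is connected. For a bounded set $a$, the minimum bounding rectangle (mbr) is $\mathcal M(a)=I_x(a)\times I_y(a)$, where $I_x(a)=[x^-(a),x^+(a)]$ and $I_y(a)=[y^-(a),y^+(a)]$. We call these four numbers the *coordinates* of $a$.

The lines through the sides of $\mathcal M(b)$ divide the plane into nine closed tiles $NW,N,NE,W,O,E,SW,S,SE$. The basic relation of $a$ to $b$ is the $3\times3$ Boolean matrix that marks the tiles met by $a^\circ$. The matrices that occur are the nonzero ones whose 1s are connected under horizontal and vertical adjacency [5]. A possibly incomplete network prescribes at most one basic relation for each ordered pair of variables.

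**Definition 1.** The *shape* of a basic relation is its matrix with all zero rows and columns deleted. A *pattern* of shape $X$ on a box $M$ is a division of $M$ into a grid of closed *cells*, one for each entry of $X$. A cell is *filled* if its entry is 1 and *empty* otherwise. The dividing lines are the *cuts*, and we identify a cut with its coordinate. A region $a$ *realizes* the pattern if $\mathcal M(a)=M$ and $a^\circ$ meets exactly the filled cells.

We write shapes row by row from the top, so $N{:}NE{:}E$ has shape 11/01. Compass names for cells refer to positions in the shape. For example, the NW cell is the upper left one, and the W cell is the middle one of three in the first column.

Suppose the nonzero columns of a basic relation $\delta$ are $i,\dots,j$. Put $b_0=-\infty$, $b_1=x^-(b)$, $b_2=x^+(b)$ and $b_3=+\infty$. Then $a\,\delta\,b$ implies

$$b_{i-1}\le x^-(a)<b_i,\qquad b_{j-1}<x^+(a)\le b_j, \tag{1}$$

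together with the analogous inequalities for $y$, which we regard as part of (1). These are the projective relations of [5].

When (1) holds, the lines $b_i,\dots,b_{j-1}$ and their horizontal analogues cut out a pattern on $\mathcal M(a)$ with the shape of $\delta$. We then have $a\,\delta\,b$ iff $a$ realizes this pattern. Every pattern of that shape arises from a suitable rectangle $b$.

**Definition 2.** An *arrangement* is a finite list of patterns on a common box $M$. It is *realizable* if a single region realizes all its patterns. Its *free set* is $M^\circ$ minus all empty cells.

The first part of the next lemma is the component test underlying the algorithm of [5].

**Lemma 1.** *An arrangement is realizable iff some component of its free set has mbr $M$ and meets every filled cell. A realizable arrangement remains realizable under all sufficiently small movements of its cuts.*

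*Proof.* The interior of a realizing region lies in such a component. Conversely, the closure of such a component $K$ is a region. It misses the interiors of the empty cells, so it realizes the arrangement.

The cuts together divide $M$ into open rectangles, each contained in $K$ or disjoint from it. Each side of $M$ borders a rectangle contained in $K$. Take the open perpendicular segment from the centre of that rectangle to the side. Take also a point of $K$ interior to each filled cell, and join these points and segments by polygonal paths in $K$.

The resulting connected set has mbr $M$ and meets the interior of each filled cell. Its closure is compact and disjoint from all empty cells. These properties survive small movements of the cuts. ∎

## 3. Defining Order Constraints in the CDC

From now on, $\{N,S,E,W\}\subseteq\mathcal S\subseteq\mathcal B_{dir}$. Following [4], a condition on regions is *definable* over $\mathcal S$ if there is a possibly incomplete network over $\mathcal S$, with auxiliary variables, such that the tuples satisfying the condition are exactly those that extend to a solution. Each use of a definable condition gets fresh auxiliary variables.

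**Proposition 1.** *Every strict inequality between two $x$-coordinates, or between two $y$-coordinates, is definable over $\{N,S,E,W\}$.*

*Proof.* The network $\{u\,N\,w,\ w\,S\,v\}$ defines $I_x(u)\subseteq I_x(v)$, which we write $u\sqsubseteq v$. The network $\{u\,N\,w,\ v\,N\,w',\ w\,W\,w'\}$ defines $x^+(u)\le x^-(v)$, which we write $u\prec v$. In both cases rectangles placed far to the south serve as witnesses. Since regions have positive width,

- $x^-(u)<x^-(v)$ is defined by $w\sqsubseteq u,\ w\prec v$;
- $x^+(u)<x^+(v)$ is defined by $u\prec w,\ w\sqsubseteq v$;
- $x^+(u)<x^-(v)$ is defined by $u\prec w,\ w\prec v$;
- $x^-(u)<x^+(v)$ is defined by $w\sqsubseteq u,\ w\prec w',\ w'\sqsubseteq v$.

Exchanging the axes gives the result for $y$. ∎

The following notion turns out to decide the complexity. An arrangement *of* a pair $(X,Y)$ of shapes consists of one pattern of shape $X$ and one of shape $Y$. We allow $X=Y$.

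**Definition 3.** The pair $(X,Y)$ is *independent* if the following holds. Whenever a set of strict inequalities between vertical cuts holds in one realizable arrangement of $(X,Y)$, and a set of strict inequalities between horizontal cuts holds in another, some realizable arrangement satisfies both sets. Otherwise the pair is *dependent*.

Applying the same symmetry of the square to both shapes does not affect independence.

**Proposition 2.** *Suppose $\delta,\delta'\in\mathcal S$ have a dependent pair of shapes. Then the condition*

$$\alpha<\alpha'\ \vee\ \beta<\beta' \tag{2}$$

*is definable over $\mathcal S$, for any $x$-coordinates $\alpha,\alpha'$ and $y$-coordinates $\beta,\beta'$ of spatial variables.*

*Proof.* Call an arrangement of the two shapes *generic* if no two cuts coincide. Its *type* is the pair $(\xi,\eta)$ consisting of the order of its vertical cuts and the order of its horizontal cuts. Realizability depends only on the type, because it is preserved by increasing homeomorphisms of the axes.

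Let $\Omega$ be the set of realizable types. By Lemma 1, two arrangements witnessing dependence can be made generic. Hence $\Omega$ is not a Cartesian product.

For a set $C$ of strict inequalities between parallel cuts, let $\Omega_C$ be the set of members of $\Omega$ that satisfy $C$. Choose $C$ so that $\Omega_C$ is not a product and is as small as possible. Then there are vertical cuts $s,s'$ that occur in both orders in $\Omega_C$. By minimality, the parts of $\Omega_C$ with $s'<s$ and with $s<s'$ are nonempty products $\Xi_0\times H_0$ and $\Xi_1\times H_1$, respectively. Since $\Omega_C$ is not a product, $H_0\ne H_1$.

After exchanging $s$ and $s'$ if necessary, take $\eta_1\in H_1\setminus H_0$ and $\eta_0\in H_0$. Choose horizontal cuts $t,t'$ with $t<t'$ in $\eta_0$ and $t'<t$ in $\eta_1$. The part of $\Omega_C$ with $t'<t$ is again a product by minimality, and it contains $\Xi_1\times\{\eta_1\}$. It has no member with $s'<s$, since otherwise $\eta_1\in H_0$. We obtain two facts.

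(a) Every realizable arrangement satisfying $C$ has $s<s'$ or $t<t'$. Indeed, by Lemma 1, one with $s'\le s$ and $t'\le t$ could be moved to a realizable generic one satisfying $C$, $s'<s$ and $t'<t$.

(b) Among the realizable arrangements satisfying $C$, one has $s<s'$ and $t'<t$, and another has $s'<s$ and $t<t'$.

Now take auxiliary variables $u,v,v'$ with $u\,\delta\,v$ and $u\,\delta'\,v'$. The cuts of the two patterns on $\mathcal M(u)$ are coordinates of $v$ and $v'$. Using Proposition 1, impose $C$ and

$$\alpha<s,\qquad s'<\alpha',\qquad \beta<t,\qquad t'<\beta'.$$

By (a), every solution satisfies (2).

Conversely, suppose $\alpha<\alpha'$, and take the first arrangement in (b). Increasing affine maps of the axes place it so that $\alpha<s<s'<\alpha'$, $t'<\min(\beta,\beta')$ and $t>\max(\beta,\beta')$. Let $u$ realize it, and let $v,v'$ be rectangles producing its two patterns. This gives a solution. If $\beta<\beta'$, use the second arrangement in (b) in the same way. ∎

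**Proposition 3.** *If two relations of $\mathcal S$, possibly equal, have a dependent pair of shapes, then $\mathbf{RSAT}(\mathcal S\cup\{*\})$ is NP-hard.*

*Proof.* Let $\phi$ be a 3-SAT instance. For each literal $\ell$ over its variables, introduce a spatial variable with left coordinate $\alpha_\ell$. For each clause $c=\ell_0\vee\ell_1\vee\ell_2$, introduce three spatial variables with bottom coordinates $\beta^c_0,\beta^c_1,\beta^c_2$. Using Proposition 2, impose

$$\alpha_{\ell_i}<\alpha_{\neg\ell_i}\ \vee\ \beta^c_i<\beta^c_{i+1}\qquad(i\in\mathbb Z/3).$$

The network has linearly many variables and specified constraints.

In a solution, the three inequalities $\beta^c_i<\beta^c_{i+1}$ cannot all hold. So every clause contains a literal $\ell$ with $\alpha_\ell<\alpha_{\neg\ell}$. No two such literals are complementary, and hence $\phi$ is satisfiable.

Conversely, given a satisfying assignment, put $\alpha_\ell=0$ for true literals and $\alpha_\ell=1$ for false ones. In each clause pick a true $\ell_i$, and choose $\beta^c_{i+1}<\beta^c_{i+2}<\beta^c_i$. All the disjunctions then hold. ∎

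## 4. Consistency Checking in the Eighteen Classes

### 4.1. The Classes

Table 1 lists the shapes that occur in our classes. Each kind includes all rotations and reflections. A shape with $p$ columns and $q$ rows belongs to $(4-p)(4-q)$ relations, which gives the last column.

| Kind | Shapes | Relations |
|---|---|---|
| bar | a single row or column | 27 |
| block | all cells filled, at least two rows and two columns | 9 |
| ring | 111/101/111 | 1 |
| U | 101/111 and 101/101/111 | 12 |
| L | 01/11, 001/111 and 001/001/111 | 36 |
| T | 010/111 and 010/010/111 | 12 |
| cross | 010/111/010 | 1 |
| F | 010/011/110 | 8 |
| G | 010/111/110 | 4 |

*Table 1. Nine kinds of shapes, accounting for 110 basic relations.*

Blocks, the ring and U shapes are called *cornered*, since their four corner cells are filled. The two U shapes in the table *open* to the north.

The last five kinds are called *notched*. In a notched pattern the empty cells form closed rectangles, one at each empty corner. We call these rectangles *holes*. The *main hole* of an L is its only hole, and the main hole of an F is its two-cell hole. The other kinds have no main hole.

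For a corner $c$ and a side $d$, we use the following notation.

- $\mathsf A_c$ is the set of L and F shapes whose main hole is at $c$.
- $\mathsf T_d$ is the set of the two T shapes whose cells along side $d$ are all filled.
- $\mathsf G_c$ is the G shape whose filled corner is $c$.
- $\bar c$ is the corner opposite to $c$.

**Definition 4.** Each of the *eighteen classes* consists of all basic relations whose shape is a bar or is listed for that class in Table 2.

| Class | Shapes besides bars | Number of classes | Size |
|---|---|---|---|
| $\mathcal R$ | all blocks | 1 | 36 |
| $\mathcal O$ | the ring, and all blocks except the $3\times3$ one | 1 | 36 |
| $\mathcal U_d$ | the U shapes opening to $d$, and the blocks with two cells along side $d$ | 4 | 36 |
| $\mathcal K_d$ | the cross, all T shapes, and $\mathsf A_c$ for both corners $c$ of side $d$ | 4 | 62 |
| $\mathcal G_c$ | $\mathsf G_c$, $\mathsf T_d$ for both sides $d$ at $c$, and $\mathsf A_{\bar c}$ | 4 | 45 |
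| $\mathcal H_c$ | $\mathsf G_c$, $\mathsf T_d$ for both sides $d$ at $c$, and the two F shapes in $\mathsf A_c$ | 4 | 36 |

*Table 2. The eighteen classes. None is contained in another.*

### 4.2. Arrangements of Notched Patterns

**Lemma 2.** *Consider an arrangement of notched patterns.*

1. *If two holes at different corners meet, the arrangement is not realizable.*
2. *Otherwise the free set is connected and has mbr $M$. It misses a filled cell iff that cell lies in a single hole. Only the filled corner cell of a G pattern and its two neighbours can be missed.*

*Proof.* If holes at adjacent corners meet, they cover a strip along a whole side of $M$. If holes at opposite corners meet, their complement in $M^\circ$ consists of two disjoint open rectangles, neither with mbr $M$. This proves the first part.

Suppose holes at different corners are disjoint. Every vertical line through $M^\circ$ meets the free set in a nonempty interval, namely the gap between the holes attached to the bottom and those attached to the top. The same holds for horizontal lines. As the free set is open, it is connected and has mbr $M$.

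A missed cell is covered by holes. The unions of the holes at the four corners are disjoint closed sets, so the cell is covered by the holes at one corner. The hole containing the vertex of the cell farthest from that corner contains the whole cell.

Finally, in each pattern the cells met by the free set form a connected set of filled cells reaching all four sides. In an L, a T, the cross or an F, only the set of all filled cells has this property. In 010/111/110, such a set must include the N cell, the E cell and the centre. ∎

**Proposition 4.** *Fix a list of $k$ shapes from one of the eighteen classes. The realizability of an arrangement of these shapes is equivalent to a conjunction of $O(k^2)$ strict inequalities between parallel cuts. The conjunction can be computed from the list in time $O(k^2)$.*

*Proof.* Every region with mbr $M$ realizes every bar pattern on $M$, so bars may be ignored.

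For $\mathcal R$, $\mathcal O$ and $\mathcal U_d$, every arrangement is realizable. Use, respectively, $M$ itself, a thin band along all four sides of $M$, and a thin band along the three sides other than $d$.

For the other classes we apply Lemma 2. Two holes at adjacent corners are disjoint iff they leave a gap on their common side. This is one strict inequality between cuts. Impose all these inequalities.

We claim that holes at opposite corners are then disjoint too. Call a hole $H^*$ a *guard* of another hole $H$ of the same pattern if either

- they touch the same horizontal side of $M$ and $I_y(H)\subseteq I_y(H^*)$, or
- they touch the same vertical side of $M$ and $I_x(H)\subseteq I_x(H^*)$.

Table 1 shows that every hole other than a main hole has a guard. If a hole at the corner opposite to $H$ met $H$, it would also meet $H^*$ on a side of $M$, which we have excluded. No class has main holes at two opposite corners, so the claim follows.

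This settles $\mathcal K_d$, which has no G shape. For the remaining classes we may assume $c=\mathrm{SW}$. Both $\mathcal G_{\rm SW}$ and $\mathcal H_{\rm SW}$ are invariant under reflection in the SW–NE diagonal. Let $P$ be a pattern of shape 010/111/110 in the arrangement. We must express that none of its W, S and SW cells lies in a hole.

A hole containing the W cell is at SW or NW. In the first case it also contains the SW cell. The second case is impossible: in these two classes every NW hole has a guard at NE, and that guard would meet the SE hole of $P$. The S cell is symmetric. It therefore suffices to express that the SW cell of $P$ lies in no SW hole.

In these two classes, SW holes occur only in 010/110/011, in 110/011/010, and in their diagonal reflections. In each of the two displayed shapes, the top of the SW hole $H$ and the bottom of the NE hole lie on the same cut. That NE hole is disjoint from the SE hole of $P$, so this cut is above the lower horizontal cut of $P$. Hence the SW cell of $P$ is not contained in $H$ iff the right edge of $H$ is strictly to the left of the first vertical cut of $P$. This is one more inequality. The reflected shapes are treated symmetrically. ∎

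### 4.3. The Algorithm

**Theorem 1.** *The consistency of a possibly incomplete network with $n$ variables over one of the eighteen classes can be decided in time $O(n^3)$.*

*Proof.* Take the $4n$ coordinates as unknowns. Write down $x^-(u)<x^+(u)$ and $y^-(u)<y^+(u)$ for every variable $u$, and (1) for every constraint. The constraints with primary variable $u$ determine an arrangement of at most $n$ patterns on the box of $u$. Add the inequalities of Proposition 4 for each of these arrangements.

Every solution of the network satisfies this system. Conversely, given a solution of the system, choose a realizing region for each arrangement. These choices do not interfere, because a reference region matters only through its mbr.

The system has $O(n^3)$ inequalities of the forms $<$ and $\le$. It is solvable iff its directed graph has no cycle through a strict inequality. This is tested in time linear in the size of the system by computing strongly connected components (cf. [8]). ∎

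## 5. Consistency Checking outside the Eighteen Classes

We now show that a set of relations whose shapes are pairwise independent lies in one of the classes. Each argument takes the vertical order from one realizable arrangement and the horizontal order from another, and finds a filled cell that is covered or cut off when the two are combined.

Throughout, $P$ and $Q$ are the patterns of the first and second shape of a pair, and $[P]$ is the union of the filled cells of $P$. A cut *passes through* a cell if it meets its interior.

### 5.1. Two Patterns of the Same Shape

**Lemma 3.** *If $(X,X)$ is independent, then $X$ is of a kind listed in Table 1.*

*Proof.* Assume $X$ is not a bar. The arrangement with $P=Q$ is realizable. By Lemma 1, so is every arrangement obtained from it by slightly separating corresponding cuts in either direction. We call these arrangements *aligned*.

*Case 1: two opposite corner cells are filled,* say SW and NE.

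Put all cuts of $P$ to the left of, or below, the parallel cuts of $Q$. The part of $[P]$ in the SW cell of $Q$ and the part of $[Q]$ in the NE cell of $P$ are two copies of $X$ that share a rectangle. Their union realizes the arrangement. The same holds with $P$ and $Q$ exchanged.

By independence, some realizable arrangement has the cuts of $P$ to the left of, or *above*, those of $Q$. In it, every cell of $P$ outside the last column and the bottom row lies in the NW cell of $Q$. If the NW cell of $X$ is empty, all these cells are empty, and connectedness forces $X$ to be an L. By symmetry, the same follows if the SE cell is empty.

So suppose all four corner cells are filled. If $X$ is not $3\times3$, or its centre is empty, then connectedness makes it a block, a U or the ring.

Suppose finally that $X$ is $3\times3$ with a filled centre. Some aligned arrangement has the middle row of $P$ strictly inside that of $Q$. Combine this with the order in which all vertical cuts of $P$ precede those of $Q$. The centre of $P$ then lies in the W cell of $Q$, so the W cell is filled. By symmetry the N, E and S cells are filled, and $X$ is a block.

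*Case 2: no two opposite corner cells are filled.*

Then two adjacent corner cells are empty, say NW and NE, and the top row is 010. If $X$ has two rows, it is 010/111. If it has three rows, its centre is filled, and connectedness leaves the following possibilities up to reflection.

- With no filled corner, $X$ is the cross.
- With one filled corner, $X$ is 010/111/110, 010/011/110 or 010/111/100. These are a G and two F shapes.
- With two filled corners, $X$ is the T shape 010/010/111, or one of 010/110/111, 010/111/111 and 010/111/101.

We exclude the last three shapes. Let all cuts of $P$ pass through the N cell of $Q$. Inside that cell, $[P]\cap[Q]$ is a copy of $X$. Below it, $[P]\cap[Q]$ agrees with $[Q]$, except that for 010/111/101 a vertical strip is removed from the centre. Both remaining pieces of the centre then adjoin the copy of $X$. In each case $[P]\cap[Q]$ realizes the arrangement.

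Thus the horizontal cuts of $P$ can all lie above those of $Q$. In some aligned arrangement, the first vertical cut of $P$ precedes that of $Q$. Together these conditions put the filled W cell of $P$ inside the empty NW cell of $Q$, contradicting independence. ∎

### 5.2. Pairs Involving a Cornered Shape

**Lemma 4.** *Let $P$ be cornered, and let all its cuts pass through a filled cell $z$ of $Q$. If $P$ is a U opening to $d$, assume that no filled cell of $Q$ follows an empty one on the straight way from $z$ to side $d$. Then the arrangement is realizable.*

*Proof.* The empty cells of $P$, if there are any, form either a rectangle inside $z$ or a channel from inside $z$ to side $d$. The channel runs strictly within the row or column of $z$. It splits each further filled cell on its way into two banks, and by assumption both banks lead back to $z$.

Hence $[P]\cap[Q]$ is a region with mbr $M$, and its interior meets every filled cell of $Q$. Inside $z$, it also meets every filled cell of $P$. ∎

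We refer to this arrangement as *inserting* $P$ into $z$.

**Lemma 5.** *Let $X$ be cornered. The pair $(X,Y)$ is dependent in each of the following cases.*

1. *$Y$ is notched.*
2. *$X$ is the $3\times3$ block and $Y$ is the ring.*
3. *$Y$ is a U opening to $d$, and $X$ is not a shape of $\mathcal U_d$.*

*Proof.* Suppose the pair is independent. If $P$ can be inserted into a cell in the column of a cell $e$ of $Q$, and also into a cell in the row of $e$, then some realizable arrangement has all cuts of $P$ passing through $e$. We apply this to a suitable empty cell $e$.

1. Let $e$ be an empty corner cell. Its row and its column contain filled cells. The filled cells in any row or column of a notched shape are consecutive, so Lemma 4 allows both insertions. But then a filled corner cell of $P$ lies in $e$.

2. Let $e$ be the centre, and insert $P$ into the N cell and into the E cell. Then the filled centre of $P$ lies in $e$.

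3. Let $d$ be north, and let $e$ be the N cell. Insert $P$ into the S cell. Insert it also into the NE cell, or into the NW cell if $X$ opens to the west. We obtain a realizable arrangement with all cuts of $P$ passing through $e$.

   If $X$ has three columns, every cell of its middle column except the lowest lies in $e$ and must be empty. Then $X$ is a U opening to the north, contrary to assumption.

   If $X$ has two columns, it is by assumption not a block. So it is a U opening to the east or the west, say the east. The NE cell of $P$ then has its left edge in $e$ and its bottom edge in the empty cell of $P$. No connected subset of the free set meets both this cell and the other filled cells of $P$. This is a contradiction. ∎

### 5.3. Pairs of Notched Shapes

**Lemma 6.** *Let $X\in\mathsf A_c$. The pair $(X,Y)$ is dependent if $Y\in\mathsf A_{\bar c}$, or if $Y=\mathsf G_{c'}$ for a corner $c'$ adjacent to $c$.*

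*Proof.* Let $c=\mathrm{NW}$ and $M=[0,6]^2$, and suppose first that $Y\in\mathsf A_{\rm SE}$. Let the main holes of $P$ and $Q$ be $[0,s]\times[t,6]$ and $[s',6]\times[0,t']$. Any other cuts of an L may be placed arbitrarily. For an F we place the cuts as follows.

| Pattern | Shape | Vertical cuts | Horizontal cuts | Other holes |
|---|---|---|---|---|
| $P$ | 010/011/110 | $s,5$ | $t,5$ | $[5,6]^2$, $[5,6]\times[0,t]$ |
| $P$ | 001/111/010 | $1,s$ | $1,t$ | $[0,1]^2$, $[s,6]\times[0,1]$ |
| $Q$ | 011/110/010 | $1,s'$ | $1,t'$ | $[0,1]^2$, $[0,1]\times[t',6]$ |
| $Q$ | 010/111/100 | $s',5$ | $t',5$ | $[5,6]^2$, $[0,s']\times[5,6]$ |

Take $(s,t,s',t')$ to be $(4,4,2,2)$ or $(2,2,4,4)$. In both cases holes at different corners are disjoint, so both arrangements are realizable by Lemma 2. The first has $s'<s$, and the second has $t<t'$. In any arrangement satisfying both inequalities the main holes meet. Hence the pair is dependent.

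For the second claim we may assume $c'=\mathrm{SW}$. Take $Q$ as in the last row of the table and fill its S cell, which gives $\mathsf G_{\rm SW}$. In both arrangements the free set only grows, and it now contains the point $(4.5,1.5)$ of the new filled cell. So both are still realizable by Lemma 2. But $s'<s$ and $t<t'$ together put the filled W cell of $Q$ inside the main hole of $P$. ∎

**Lemma 7.** *Let $Y$ be an L, a T, the cross or a G, and suppose its cell at corner $c$ is empty. Then $(\mathsf G_c,Y)$ is dependent.*

*Proof.* Let $c=\mathrm{SW}$. The shape $Y$ has a completely filled row and a completely filled column. Given $Q$, let the lower horizontal cut of $P$ run through the middle of that row. Put the other three cuts of $P$ very close to the left, right and top sides of $M$.

The holes of $P$ are then two tiny rectangles at the top corners, and a thin strip along the right side that ends halfway up the filled row. Removing them from $[Q]$ leaves a region with mbr $M$ whose interior meets all filled cells of $Q$. The filled row supplies the five filled cells in the lower two rows of $P$, and the filled column supplies the N cell. So the arrangement is realizable. In it, the first vertical cut of $P$ precedes all vertical cuts of $Q$.

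Reflection in the SW–NE diagonal preserves both $\mathsf G_{\rm SW}$ and the hypothesis on $Y$. Hence there is also a realizable arrangement in which the lower horizontal cut of $P$ is below all horizontal cuts of $Q$. The two conditions together put the filled SW cell of $P$ inside the empty SW cell of $Q$. ∎

### 5.4. The Classification

**Proposition 5.** *A set of basic relations is contained in one of the eighteen classes iff every pair of its shapes, equal or distinct, is independent.*

*Proof.* Within a class, Proposition 4 expresses realizability by inequalities that each concern one axis. So all pairs are independent.

Conversely, suppose all pairs are independent, and disregard bars. By Lemma 3 and Lemma 5(1), the shapes are all cornered or all notched.

Suppose they are all cornered. If one is a U opening to $d$, the set lies in $\mathcal U_d$ by Lemma 5(3). If there is no U, it lies in $\mathcal R$ or $\mathcal O$ by Lemma 5(2).

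Suppose they are all notched. By Lemma 6, main holes do not occur at opposite corners, so the corners where they occur lie on one side $d$. If there is no G, the set lies in $\mathcal K_d$.

Otherwise some $\mathsf G_c$ occurs. Lemma 7 excludes the other G shapes, the cross, the L shapes in $\mathsf A_c$, and $\mathsf T_d$ for the two sides $d$ not at $c$. Lemma 6 excludes main holes at the corners adjacent to $c$. The L and F shapes that occur therefore either all belong to $\mathsf A_{\bar c}$, or are all F shapes in $\mathsf A_c$. The set lies in $\mathcal G_c$ in the first case and in $\mathcal H_c$ in the second. ∎

**Theorem 2.** *Let $\{N,S,E,W\}\subseteq\mathcal S\subseteq\mathcal B_{dir}$, with variables ranging over connected regions. If $\mathcal S$ is contained in one of the eighteen classes, then $\mathbf{RSAT}(\mathcal S\cup\{*\})$ is solvable in time $O(n^3)$, where $n$ is the number of variables. Otherwise it is NP-complete.*

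*Proof.* The first statement is Theorem 1. Hardness in the other case follows from Propositions 5 and 3. Membership in NP holds for all possibly incomplete basic networks [4, Corollary 1]. ∎

**Corollary 1.** *Consider possibly incomplete networks over sets of basic relations containing $N,S,E,W$.*

1. *Unless P = NP, the maximal tractable sets are exactly the eighteen classes, and the largest have 62 relations.*
2. *A set contained in none of the classes has two members, possibly equal, that already give an NP-complete problem together with $N,S,E,W$.*
3. *Each of the 108 relations whose shape is not covered by Table 1 gives an NP-complete problem together with $N,S,E,W$.*

*Proof.* The first and third statements follow from Theorem 2 and the tables. The second follows from Propositions 5 and 3. ∎

**Example 1.** The relation $N{:}NE{:}W{:}O$ has shape 011/110, which is not covered by Table 1. So incomplete networks over this relation and $N,S,E,W$ are NP-complete.

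**Example 2.** The network defining the upper left corner relation in [4] imposes $E{:}SE{:}S{:}O$ and $E{:}SE{:}S$ on the same primary variable. Their shapes are a block and an L. Each of the two relations is tractable together with $N,S,E,W$, but the pair is dependent by Lemma 5(1).

## 6. Conclusion

We have determined the complexity of possibly incomplete CDC networks over connected regions for every set of basic relations containing $N,S,E,W$. Within eighteen classes, consistency reduces to separate order constraints on the two axes. Outside them, two constraints on one region couple the axes, and the problem is NP-complete.

Two cases are not covered. For sets that omit a compass direction, Theorem 1 still holds, but the hardness proof requires the inequalities of Proposition 1 to be definable. For possibly disconnected regions a different list is needed, because our analysis of shapes uses connectedness.
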